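# High-Dimensional Mixed Linear Regression with Arbitrary Class Membership: Optimal Inference and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse mixed linear regression (MLR) with a fixed but unknown number $K$ of classes, when the hidden class may depend on the covariates in an arbitrary way. No model, smoothness or sparsity is imposed on the class probabilities. We show that this does not change the optimal statistical rates. With unknown class-specific variances, a non-Gaussian design and no initial value, the $s$-sparse regression vectors are estimated at the rate $\sqrt{s\log p/n}$. Their coordinates admit confidence intervals of length $O(n^{-1/2})$ whenever $s\log p=o(\sqrt n)$. Neither order can be improved even if the classes are observed. We also control the false discovery rate (FDR) when all covariates are tested at once.

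The cost of arbitrary membership is computational, and we determine its exponent. For a common noise variance and a design with a Gaussian component, a polynomial-time algorithm attains these guarantees from about $s^{\max\{2,K-1\}}\log p$ observations. Statistical query and low-degree lower bounds match this exponent for every $K\ge2$. In this sense, root-$n$ inference has a computational gap exactly when $K\ge4$.

*KEYWORDS:* debiasing, FDR, mixture of experts, sparsity, statistical-computational gap

## 1 INTRODUCTION

MLR describes a population made of hidden classes, each with its own regression vector. Its high-dimensional inference theory assumes that the class is independent of the covariates, which is often hard to defend. Zhang, Ma, Cai and Li (2020), for example, regress one protein marker on the others in a sample of cells of several types. The covariates then carry information about the cell type, and a correct model for this dependence is rarely available.

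We observe $(x_i,y_i)$, $i=1,\dots,n$, from i.i.d. copies of

$$y=x^\top\beta^*_z+\sqrt{v^*_z}\,\epsilon,\qquad x\in\mathbb R^p,\quad z\in\{1,\dots,K\}, \tag{1.1}$$

where $\epsilon\sim N(0,1)$ is independent of $(x,z)$ and the class $z$ is hidden. The number $K$, the $s$-sparse vectors $\beta_k^*$, the variances $v_k^*$ and the law of $x$ are unknown. The *gate* $\pi_k(x)=\mathbb P(z=k\mid x)$ is any measurable function of all $p$ covariates, so it cannot be estimated uniformly well. Model (1.1) contains classical MLR, mixtures of linear experts, piecewise linear regression on arbitrary regions, and the node-wise regressions of a mixture of Gaussian graphical models. We ask three questions.

1. Can the $\beta_k^*$ be estimated at the same rate as when the classes are observed?
2. Up to what sparsity are root-$n$ confidence intervals and FDR control possible?
3. How many observations does a polynomial-time method need?

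### 1.1 Related Works

For a constant gate, penalized likelihood and EM methods were studied by Städler, Bühlmann and van de Geer (2010) and Yi and Caramanis (2015). The closest work is Zhang et al. (2020), who treat two classes with unknown proportion and a Gaussian design with unknown covariance $\Sigma$. Given the noise variance and a good initial value, they obtain the rate $\sqrt{s\log p\log n/n}$. Their intervals require a bounded $\|\Sigma^{-1}\|_1$ and $s\log p\log n\,(\sqrt s\vee\log^2p)=o(\sqrt n)$. They list unknown unequal variances and unknown $K$ as open problems. Wang, Zhang and Mai (2024) remove sample splitting from the estimation theory, but keep the constant gate and the initial value.

Dependence on the covariates is usually handled by modelling it. Huang and Yao (2012) estimate a smooth gate, and Nguyen, Nguyen and Ho (2023) study softmax gates. Global algorithms are known for Gaussian covariates within each class (Li and Liang 2018; Candocia, Varma and Davenport 2026). For a constant gate, Cao, Qi and Wang (2027) learn the joint law in time polynomial in $K$ and $p$. These works do not address inference with $p>n$.

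For the symmetric two-class model, there is evidence that efficient algorithms need $s^2$ observations (Fan, Liu, Wang and Yang 2018; Brennan and Bresler 2020; Arpino and Venkataramanan 2023). Damian, Lee and Bruna (2025) characterize such exponents for Gaussian multi-index models. Their algorithms do not cover (1.1), where the design law is unknown and the gate need not depend on few directions.

Several of our tools have earlier sources.

- Exactly unbiased estimating equations in models that are linear in a nuisance parameter are classical (Bickel, Klaassen, Ritov and Wellner 1993). So is selection by tournament (Devroye and Lugosi 2001).
- The debiasing constraint is that of Javanmard and Montanari (2014). We satisfy it by an approachability argument with a potential function (Blackwell 1956; Cesa-Bianchi and Lugosi 2006).
- The polynomial that vanishes on all regression hyperplanes is due to Vidal, Soatto, Ma and Sastry (2003). Hojjatinia, Lagoa and Dabbene (2020) correct it for noise.
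- Our use of extreme responses is related to the moment descent of Li and Liang (2018) and the filtered PCA of Chen, Klivans and Meka (2021).
- The lower bound uses moment matching by quadrature (Diakonikolas, Kane and Stewart 2017) and the correlation argument of Feldman et al. (2017).

### 1.2 Main Contributions

1. We recover $K$ and estimate all parameters at the minimax rate, uniformly over all gates (Theorem 1). No initial value is needed, and the separation between classes may be any positive constant.
2. We obtain asymptotically normal estimators of coordinates and class differences when $s\log p=o(\sqrt n)$, with no sparsity condition on any inverse matrix (Theorem 2). We control the FDR with no condition on the correlations between test statistics (Theorem 3).
3. We identify $\kappa=\max\{2,K-1\}$ as the exponent of $s$ in the polynomial-time sample size. Theorem 4 gives the algorithm and Theorem 5 gives the lower bounds.

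### 1.3 Organization and Notation

Sections 2, 3 and 4 treat estimation, confidence intervals and multiple testing. Section 5 treats computation. Section 6 discusses limitations, and Section 7 contains all proofs.

We write $[p]=\{1,\dots,p\}$, $e_j$ for the $j$-th unit vector, and $\|\cdot\|_\infty$ for the largest absolute entry. The symbol $\mathbb E_n$ denotes the average over the sample in use. An expectation involving an estimated parameter is taken over a new observation. We assume $p\ge n$ throughout. Constants $c,C>0$ depend only on the number $M$ introduced below, unless a subscript shows a further dependence. The procedures know $M$ and $s$. Running times count real operations, and convex programs are treated as solved exactly.

## 2 ITERATIVE ESTIMATION VIA GATE-FREE ESTIMATING EQUATIONS

Write $\theta_k^*=(\beta_k^*,v_k^*)$. For a fixed $M\ge2$, we assume the following.

- **(A1)** For all $k\ne\ell$: $\mathbb P(z=k)\ge1/M$, $\|\beta_k^*\|_0\le s$, $\|\beta_k^*\|_2\le M$, $v_k^*\in[1/M,M]$ and $\|\theta_k^*-\theta_\ell^*\|_2\ge1/M$.
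- **(A2)** For every unit vector $u$ and every $t>0$: $\mathbb E\exp\{(u^\top x)^2/M^2\}\le2$ and $\mathbb P(|u^\top x|\le t)\le M\sqrt t$.

In particular $K\le M$. Condition (A2) covers mixtures of well-conditioned Gaussians with bounded means, with or without an intercept column. The only restriction on the gate is that no class is rare.

### 2.1 The Estimating Functions and the Iterative Estimators

The likelihood equations of classical MLR are generally biased when the gate is not constant. We use equations that are unbiased *within every class*, and hence under every gate.

A *candidate* is a tuple $\theta$ of at most $M$ components $\theta_k=(\beta_k,v_k)$ with $\|\beta_k\|_2\le2M$, $v_k\in[1/M,M]$ and pairwise distances at least $1/(2M)$. It is *within $r$* of $\theta^*$ if it has $K$ components and, after relabelling, $\max_k\|\theta_k-\theta_k^*\|_2\le r$. Put $\theta_k(x)=(x^\top\beta_k,v_k)$, and let $\theta(x)$ be the array of these pairs.

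For $\vartheta=(\mu,v)$, let $f_\vartheta$ be the $N(\mu,v)$ density. If $\vartheta_1,\dots,\vartheta_K$ are distinct, the functions

$$f_{\vartheta_k},\qquad \partial_\mu f_{\vartheta_k},\qquad \partial_vf_{\vartheta_k},\qquad k\in[K], \tag{2.1}$$

are linearly independent. Indeed, the three functions for a given $k$ are $f_{\vartheta_k}$ times polynomials of degrees $0,1,2$. In a nontrivial combination, the class with the largest variance, and then the largest mean, dominates as $y\to\infty$.

Let $\mathcal D_a$ be the compact set of arrays with $|\mu_k|\le1/a$, $v_k\in[1/M,M]$ and pairwise distances at least $a$. By (A2), we can fix $a=a(M)$ so that $\mathbb P\{\theta(x)\in\mathcal D_{2a}\}\ge1-1/(4M)$ for every candidate. Let $w$ be a Lipschitz function with values in $[0,1]$, equal to one on $\mathcal D_{2a}$ and zero outside $\mathcal D_a$.

Take the basis dual to (2.1) in $L^2(dy)$, obtained by inverting a $3K\times3K$ Gram matrix. Multiply it by $w$ and evaluate it at the array $\theta(x)$. We denote the resulting functions of $(x,y;\theta)$, in the order of (2.1), by

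$$\chi_k,\qquad\psi_k,\qquad\varphi_k .$$

Near the truth, $\chi_k$ acts as the indicator of class $k$. The functions $\psi_k$ and $\varphi_k$ act as residuals for the mean and variance of that class.

**Lemma 1.** *Assume (A1) and (A2). Let $\theta$ be a candidate with $K$ components, and put*

$$\Delta=\max_k\|\theta_k-\theta_k^*\|_2,\quad H_k=\mathbb E[1\{z=k\}w(\theta(x))xx^\top],\quad h_k=\mathbb E[1\{z=k\}w(\theta(x))].$$

*(a) The functions $\chi_k,\psi_k,\varphi_k$ are bounded by $C$ and are $C(1+\|x\|_2)$-Lipschitz in $\theta$. The number $h_k$ and the eigenvalues of $H_k$ lie in $[c,C]$.*

*(b) $\|\mathbb E[\psi_kx]-H_k(\beta_k^*-\beta_k)\|_2+|\mathbb E\varphi_k-h_k(v_k^*-v_k)|+\|\mathbb E[\chi_kxx^\top]-H_k\|_{\rm op}\le C\Delta^2$.*

*(c) For all $m_1,\dots,m_K\in\mathbb R^p$, $\operatorname{Var}(\sum_k\psi_km_k^\top x)\ge(c-C\Delta)\sum_k\|m_k\|_2^2$.*

We choose a starting point by a tournament with a radius $r\le1/(8M)$. When two candidates are compared, a component of either is *isolated* if it is farther than $r/2$ from every component of the other. Section 7.1 attaches to each isolated component a *score*, which estimates the fraction of the data that it generates. One candidate *beats* another if all its isolated components score above $1/(2M)$, and all isolated components of its opponent score below $1/(2M)$.

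**Algorithm 1 (Gate-free estimation).**

1. **Input:** a finite list $\mathcal L$ of candidates, independent of the sample, and constants $r,\eta,L$, with $L$ an integer.
2. **Selection:** choose a member of $\mathcal L$ that beats all the others. Apply to each of its regression vectors the operator $\mathcal H$ that keeps the $(L^2+1)s$ largest entries in absolute value.
3. **Iteration:** repeat $\lceil C\log n\rceil$ times, simultaneously for all $k$,
$$\beta_k\leftarrow\mathcal H(\beta_k+\eta\,\mathbb E_n[\psi_kx]),\qquad v_k\leftarrow v_k+\eta\,\mathbb E_n\varphi_k\ \text{ clipped to }[1/M,M].$$
4. **Output:** the last iterate $\hat\theta$ and its number of components $\hat K$.

### 2.2 Rate of Convergence

**Theorem 1.** *Assume (A1) and (A2). There are constants $\delta,r,\eta,L,C$, depending only on $M$, with the following property. Suppose $\mathcal L$ contains a candidate within $\delta$ of $\theta^*$, and $n\ge C(s\log p+\log|\mathcal L|)$. Then, with probability at least $1-C/n$, we have $\hat K=K$ and, after relabelling,*

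$$\max_k\|\hat\theta_k-\theta_k^*\|_2\le C\sqrt{\frac{s\log p}{n}},\qquad \max_k\|\hat\beta_k\|_0\le Cs. \tag{2.2}$$

*In particular, taking for $\mathcal L$ a $\delta$-net of the parameters allowed by (A1) gives (2.2) whenever $n\ge Cs\log p$, with no initial value.*

**Remark 1.** Even with observed classes, the minimax rate is $\sqrt{s\log(p/s)/n}$ (Raskutti, Wainwright and Yu 2011). So (2.2) is optimal when $s\le p^{1-c}$. The net has $p^{O(s)}$ elements. Section 5 replaces it by a list of bounded length.

## 3 DEBIASED ESTIMATORS AND CONFIDENCE INTERVALS

### 3.1 Debiased Estimators

Split the sample into three parts of size $N=\lfloor n/3\rfloor$. Compute $\hat\theta$ from the first part, number the true classes to match it, and evaluate $\chi_k,\psi_k$ at $\hat\theta$. Put $\tilde H_k=\mathbb E[\chi_kxx^\top]$.

To debias $\hat\beta_{kj}$, we need a bounded vector $m$ with $\|\tilde H_km-e_j\|_\infty\le C\sqrt{\log p/n}$. As Zhang et al. (2020) point out, the empirical Jacobian of a mixture depends on the responses. Imposing the constraint in sample therefore makes $m$ depend on the noise, and they avoid this by using the constancy of the gate. We instead satisfy the *population* constraint by averaging a sequence of online corrections.

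**Algorithm 2 (Debiasing by sequential balancing).** For each $k\in[\hat K]$ and $j\in[p]$:

1. Set $U_0=0\in\mathbb R^p$ and $\tau=\sqrt{\log p/N}$. Let $C_0=C_0(M)$ be large.
2. For the observations $i=1,\dots,N$ of the second part, set
$$q_i=-\sinh(\tau U_{i-1}),\qquad m_i=C_0\frac{q_i}{\|q_i\|_2},\qquad U_i=U_{i-1}+\chi_k(x_i,y_i;\hat\theta)\,x_ix_i^\top m_i-e_j .$$
Here $\sinh$ acts entrywise, and $m_i=0$ if $q_i=0$.
3. Put $\hat m_{kj}=N^{-1}\sum_im_i$ and $\xi_{kj}=\psi_k(x,y;\hat\theta)\,\hat m_{kj}^\top x$.
4. Averaging over the third part, output $\hat\beta^u_{kj}=\hat\beta_{kj}+\mathbb E_N\xi_{kj}$.

### 3.2 Asymptotic Normality and Confidence Intervals

For a unit vector $a\in\mathbb R^K$, let $\hat\sigma_{a,j}^2$ be the sample variance of $\sum_ka_k\xi_{kj}$ on the third part.

**Theorem 2.** *Assume (A1), (A2) and $n\ge Cs\log p$. Suppose the candidate $\hat\theta$ satisfies (2.2) with probability at least $1-C/n$. There is an event of probability at least $1-C/n$, determined by the first two parts, on which, for all $k$ and $j$,*

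$$\hat\beta^u_{kj}-\beta_{kj}^*=(\mathbb E_N-\mathbb E)\xi_{kj}+R_{kj},\qquad |R_{kj}|\le\frac{Cs\log p}{n}. \tag{3.1}$$

*On this event, every $\sum_ka_k\xi_{kj}$ with $\|a\|_2=1$ has variance at least $c$ and sub-Gaussian norm at most $C$. If $s\log p=o(\sqrt n)$, then*

$$\frac{\sqrt N\sum_ka_k(\hat\beta^u_{kj}-\beta^*_{kj})}{\hat\sigma_{a,j}}\ \xrightarrow{d}\ N(0,1),$$

*uniformly over $j$, $a$ and all distributions satisfying (A1) and (A2).*

Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. The interval

$$\sum_ka_k\hat\beta_{kj}^u\ \pm\ z_{\alpha/2}\,\hat\sigma_{a,j}/\sqrt N$$

then has asymptotic coverage $1-\alpha$. Suitable choices of $a$ give intervals for $\beta_{kj}^*$ and for $\beta_{kj}^*-\beta_{\ell j}^*$. For larger $s$, widening the interval by $Cs\log p/n$ keeps the asymptotic coverage at least $1-\alpha$.

**Remark 2.** For one Gaussian regression with unknown design covariance, Cai and Guo (2017) show that the optimal length is of order $n^{-1/2}+s\log p/n$ when $s\le c\min\{p^\nu,n/\log p\}$ and $\nu<1/2$. Their lower bound can be taken in a small neighbourhood of $\beta=0$. Such a sample can be converted into one from (1.1), with observed classes: assign observations at random to $K-1$ further classes with known parameters, and redraw their responses. Our length is therefore optimal in order for every $K$.

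## 4 LARGE-SCALE MULTIPLE TESTING

### 4.1 The Testing Procedure

We test the hypotheses $H_{0j}:\beta_{1j}^*=\dots=\beta_{Kj}^*=0$ for $j\in[p]$. Let $T_{kj}=\sqrt N\hat\beta^u_{kj}/\hat\sigma_{e_k,j}$ and $G(t)=\mathbb P(|N(0,1)|\ge t)$. We apply the rule of Benjamini and Yekutieli (2001).

**Procedure 1.** Put $P_j=\min\{1,\hat K\,G(\max_k|T_{kj}|)\}$ and $u_i=\alpha i/(p\sum_{l=1}^pl^{-1})$. Let $\hat R$ be the largest $i\ge0$ such that at least $i$ of the $P_j$ are at most $u_i$. Reject $H_{0j}$ when $P_j\le u_{\hat R}$.

### 4.2 Theoretical Properties

**Theorem 3.** *Under the assumptions of Theorem 2, suppose $s\log^{3/2}p=o(\sqrt n)$ and fix $\alpha\in(0,1)$. Then Procedure 1 has $\mathrm{FDR}\le\alpha+o(1)$. With probability tending to one, it rejects every $H_{0j}$ with $\max_k|\beta_{kj}^*|\ge C\sqrt{\log p/n}$. Both statements hold uniformly over the gate.*

## 5 THE COMPUTATIONAL THRESHOLD

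All the steps above take time polynomial in $p$ and $|\mathcal L|$. It remains to construct a short list. For this we add one condition.

- **(A3)** The variances $v_k^*$ equal a common unknown $v^*$. The vector $x$ is distributed as $x_0+g/M$, where $g\sim N(0,I_p)$ is independent of $x_0$.

The design condition holds for every Gaussian law or Gaussian mixture whose covariance matrices are at least $M^{-2}I$. The gate remains arbitrary.

### 5.1 A Polynomial-Time Algorithm

Let $\mu^*=x^\top\beta_z^*$. Under every gate, $\prod_k(\mu^*-x^\top\beta_k^*)=0$. Fitting this identity directly involves about $s^K$ nonzero coefficients. We save a factor of $s$ by first finding one regression vector in a different way.

**One vector from the tails.** A gate chooses among $K$ linear forms, but it cannot prevent all of them from being large together. Extreme responses therefore reveal a direction of improvement. Let

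$$\mathcal B=\{b:\|b\|_2\le M,\ \|b\|_1\le M\sqrt s\}.$$

Fix $R_0=R_0(M)$ so that $\mathbb P(\max_l|x^\top u_l|\le R_0)\ge1/2$ for any $2K$ vectors $u_l$ of norm at most $M$. For $b=(b_1,\dots,b_K)\in\mathcal B^K$ and a constant $\lambda$, define

$$W=\cosh(\lambda y)\,1\{\max_k|x^\top b_k|\le R_0\},\qquad \Sigma_b=\frac{\mathbb E[Wxx^\top]}{\mathbb EW}.$$

**The other vectors from a polynomial of degree $d=K-1$.** For $A=(A_1,\dots,A_d)$, where $A_r$ is a homogeneous polynomial of degree $r$ in $x$, put

$$q_A(x,\mu)=\sum_{r=0}^dA_r(x)\mu^{d-r},\qquad A_0=1 .$$

For a polynomial $Q(\mu)$, let $D_vQ=\sum_{r\ge0}(-v/2)^rQ^{(2r)}/r!$. This operator removes Gaussian noise: $\mathbb E\,D_vQ(\mu+\sqrt v\,\epsilon)=Q(\mu)$. Given a vector $b_0$ and a number $v$, define

$$\hat B(A,A')=\mathbb E_n\,D_v\big[(\mu-x^\top b_0)^2q_A(x,\mu)\,q_{A'}(x,\mu)\big](y),$$

$$\mathcal C=\big\{A:\ \|A_r\|_1\le(2M\sqrt s)^d,\ \ \mathbb E_nA_r(x)^4\le C_1\ \text{ for all }r\in[d]\big\}.$$

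Here $\|A_r\|_1$ is the sum of the absolute monomial coefficients, and $C_1=C_1(M)$ is large. The set $\mathcal C$ is convex.

**Algorithm 3 (A list of bounded length).** Fix a small constant $\rho$, and let $\lambda,\Lambda$ be the constants of Lemma 4 below. Use a fresh batch of data for each level in Step 1, and one more for Step 3.

1. **Descent.** Grow a tree of depth $\lceil M^3\Lambda\rceil+1$ from the root $b=0$. At a node $b$, form $\hat\Sigma_b$ from entrywise median-of-means estimates of $\mathbb E[Wxx^\top]$ and $\mathbb EW$. Find symmetric matrices $\Sigma',\Gamma$ with
$$\|\Sigma'-\hat\Sigma_b\|_\infty\le1/s,\qquad \Sigma'\preceq M^2I+\Gamma,\qquad\Gamma\succeq0,\qquad\operatorname{tr}\Gamma\le\Lambda. \tag{5.1}$$
Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least one. A child of $b$ replaces one $b_k$ by the projection of $b_k+u$ onto $\mathcal B$. Here $u$ ranges over a $\Lambda^{-1/2}$-net of the ball of radius $2M$ in $V$.
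2. **Pivots.** Collect, over all nodes $b$, a $\rho$-net of the ball of radius $M$ in $\operatorname{span}(b_1,\dots,b_K)$.
3. **Polynomial fit.** For each pivot $b_0$ and each $v\in\{1/M+i\rho^2:i=0,1,\dots\}\cap[1/M,M]$, find $\hat A\in\mathcal C$ such that
$$\hat B(\hat A,\hat A)\le\hat B(\hat A,A)+\rho^2\quad\text{for all }A\in\mathcal C. \tag{5.2}$$
4. **Output.** Let $V'$ be spanned by the top $d$ eigenvectors of the quadratic form $\hat A_1^2-2\hat A_2$, with $\hat A_2=0$ if $d=1$. List all candidates with common variance $v$ whose regression vectors are $b_0$ and $d$ points of a $\rho$-net of the ball of radius $M$ in $V'$.

For $K=1$, the pairs $(b_0,v)$ themselves form the list. A branch is dropped if (5.1) is infeasible or if Step 3 exceeds the iteration bound in Lemma 5. Since $K$ is unknown, we run the algorithm for each value up to $M$ and merge the lists.

**Theorem 4.** *Assume (A1)–(A3), and let $\kappa=\max\{2,K-1\}$. Suppose that*

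$$n\ge C(s^\kappa\log p+\log^Cp).$$

*For a suitable $\rho=\rho(M)$, Algorithm 3 runs in time $p^C$ and returns at most $C$ candidates. With probability at least $1-C/n$, one of them is within $\delta$ of $\theta^*$. Hence, with the list built on a separate part of the sample, the procedures in Theorems 1–3 run in polynomial time.*

### 5.2 A Matching Lower Bound

A statistical query algorithm with effective sample size $n$ submits functions $f(x,y)\in[0,1]$, possibly adaptively. For each one, the oracle $\mathrm{VSTAT}(n)$ returns $q=\mathbb Ef$ up to an error of $\max\{1/n,\sqrt{q(1-q)/n}\}$ (Feldman et al. 2017).

**Theorem 5.** *Fix $K\ge2$ and $\nu<1/2$, and let $s\le p^\nu$. For some $M=M(K)$, there are distributions $\mathbb P_S$, indexed by the sets $S\subset[p]$ of size $s$, that satisfy (A1)–(A3) with $x\sim N(0,I_p)$ and $v^*=1$. All their regression vectors are supported in $S$, and $|\beta_{1j}^*|\asymp s^{-1/2}$ for $j\in S$. For uniformly random $S$, the following hold.*

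*(a) Let $n=o(s^\kappa)$. For every algorithm making $p^{O(1)}$ queries, there is a $\mathrm{VSTAT}(n)$ oracle under which its output agrees, with probability $1-o(1)$, with a random variable independent of $S$.*

*(b) Let $\mathbb P_0$ be the product of the marginal laws of $x$ and $y$, which do not depend on $S$. Let $F$ be a function of $n$ observations that is a polynomial of degree at most $D$ in the covariates, with arbitrary dependence on the responses and finite variance under $\mathbb P_0$. Then, averaging also over $S$ in $\mathbb EF$,*

$$|\mathbb EF-\mathbb E_0F|^2\le\big(e^{Cn(D/s)^\kappa}-1\big)\operatorname{Var}_0(F).$$

Two independent random supports are disjoint with probability at least $1-s^2/p$. So (a) excludes consistent estimation. It also excludes useful testing, because a rejection set independent of $S$ has expected true discovery proportion at most $s/p$. An algorithm as in (a) with $\mathrm{FDR}\le\alpha$ must therefore reject nothing with probability at least $1-\alpha-o(1)$.

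**Remark 3.** Suppose (A3) holds and $n\ge\log^Cp$. For $K\le3$, the condition $s\log p=o(\sqrt n)$ implies the sample size condition of Theorem 4. Our root-$n$ intervals are then computable in polynomial time over their whole range of validity. For $K\ge4$, a gap opens at

$$n^{1/(K-1)}\ll s\ll \sqrt n/\log^{3/2}p .$$

In this range, Procedure 1 with the exhaustive list discovers all of $S$, while efficient statistical query algorithms fail.

**Remark 4.** The growth of $\kappa$ with $K$ is caused by the gate. For a constant gate and $x\sim N(0,I_p)$, we have $\mathbb E[y^2(xx^\top-I)]=2\sum_k\pi_k\beta_k^*\beta_k^{*\top}$. Thresholding an estimate of this matrix gives a short list from $O(s^2\log p)$ observations for every fixed $K$.

## 6 DISCUSSION

A model for class membership is not needed for rate-optimal inference in MLR, although such a model can reduce the computational cost when $K\ge4$.

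The results have several limits. The constants depend on $M$ and are large, and some come from a compactness argument. We make no claim about numerical performance. The intervals have optimal length in order, but we do not claim the smallest asymptotic variance. Theorem 5 concerns two restricted models of computation, and does not prove hardness for all polynomial-time algorithms.

Two problems remain open. The first is the computational exponent under unequal variances, which Theorems 1–3 allow but Theorem 4 does not. The second is inference when the separation between classes tends to zero.

## 7 PROOFS

### 7.1 Proof of Theorem 1

**Proof of Lemma 1.** The Gram matrix of (2.1) is smooth and invertible near the compact set $\mathcal D_a$. The functions in (2.1) and their parameter derivatives are bounded uniformly in $y$. This gives the boundedness and Lipschitz claims.

For a unit vector $u$, the event

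$$\{z=k,\ w(\theta(x))=1,\ |u^\top x|\ge(4M^2)^{-2}\} \tag{7.1}$$

has probability at least $1/M-1/(4M)-1/(4M)$. This gives the lower bounds in (a), and (A2) gives the upper bounds.

The first and second parameter derivatives of $f_\vartheta$ have bounded $L^1$ norms on $\mathbb R\times[1/M,M]$. Expand $f_{\theta_z^*(x)}$ around $\theta_z(x)$ and use duality. Up to errors of at most $C\|\theta_z^*(x)-\theta_z(x)\|_2^2$,

$$\mathbb E[(\chi_k,\psi_k,\varphi_k)\mid x,z]=1\{z=k\}\,w(\theta(x))\,\big(1,\ x^\top(\beta_k^*-\beta_k),\ v_k^*-v_k\big).$$

Multiply the three entries by $(u^\top x)^2$, $u^\top x$ and $1$, and take expectations. Hölder's inequality and (A2) give (b).

For (c), put $\Psi=\sum_k\psi_km_k^\top x$. Duality gives $\int\Psi\,\partial_\mu f_{\theta_k(x)}\,dy=w\,m_k^\top x$. By Cauchy–Schwarz,

$$\int\Psi^2f_{\theta_k(x)}\,dy\ge v_kw^2(m_k^\top x)^2 .$$

Replacing $\theta_k$ by $\theta_k^*$ in this density changes the integral by at most $C\|\theta_k(x)-\theta_k^*(x)\|_2\sum_\ell(m_\ell^\top x)^2$. Take $k=z$, integrate, and use (7.1). This yields $\mathbb E\Psi^2\ge(c-C\Delta)\sum_k\|m_k\|_2^2$. Finally, (b) and $\Delta\le C$ give $(\mathbb E\Psi)^2\le C\Delta\sum_k\|m_k\|_2^2$. ∎

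**Construction of the scores.** Put $\eta_0=1/(10M)$. Pool the components of two candidates and fix an isolated one. It is at distance at least $r/2$ from every other pooled component. Evaluate the pooled components at $x$ to get an array $(\vartheta_0,\dots,\vartheta_m)$, with the isolated one first. Call the array *regular* if all its means are at most $1/a'$ in absolute value and $\|\vartheta_0-\vartheta_i\|_2\ge a'$ for $i\ge1$. By (A2), we can choose $a'=a'(M,r)$ so that it is regular with probability at least $1-\eta_0$.

For each regular array, linear independence gives a combination $T$ of its densities with $\int Tf_{\vartheta_i}=1\{i=0\}$. These equations hold up to $\eta_0$ in a neighbourhood of the array. Regular arrays of a given length form a compact set. Hence there is a finite dictionary of bounded functions, depending only on $(M,r)$, such that every regular array has a member $T$ with

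$$\Big|\int Tf_{\vartheta_i}\,dy-1\{i=0\}\Big|\le\eta_0\quad\text{for all }i.$$

Let $T(x,\cdot)$ be the first such member, and let it be zero if the array is not regular. The score is $\mathbb E_nT(x,y)$.

**Lemma 2.** *For each $r\le1/(8M)$ there is $\delta=\delta(M,r)>0$ with the following property. Suppose $\mathcal L$ contains a candidate $\theta^0$ within $\delta$ of $\theta^*$, and $n\ge C_r\log(p|\mathcal L|)$. Then, with probability at least $1-1/p$, a winner exists and every winner is within $r$ of $\theta^*$.*

*Proof.* Consider a comparison involving $\theta^0$. Replacing the true density $f_{\theta_z^*(x)}$ by $f_{\theta_z^0(x)}$ changes $\mathbb ET$ by at most $C_r\delta$. Choose $\delta\le r/2$ with $C_r\delta\le\eta_0$. By Hoeffding's inequality, with the stated probability all scores in these comparisons are within $\eta_0$ of their means.

An isolated component of $\theta^0$ then scores at least $1/M-4\eta_0>1/(2M)$. An isolated component of its opponent scores at most $3\eta_0<1/(2M)$. So $\theta^0$ beats every candidate, and a candidate can beat $\theta^0$ only if neither has an isolated component. Components of one candidate are more than $r$ apart. The two candidates are therefore matched one to one within distance $r/2$. ∎

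**Proof of Theorem 1.** Consider candidates with $(L^2+1)s$-sparse regression vectors, and $(L^2+2)s$-sparse unit vectors $u$. With probability at least $1-C/p$, uniformly over these,

$$|(\mathbb E_n-\mathbb E)[\psi_ku^\top x]|+|(\mathbb E_n-\mathbb E)\varphi_k|\le C_L\sqrt{s\log p/n}. \tag{7.2}$$

To see this, take a $p^{-3}$-net of the pairs $(\theta,u)$. Its logarithmic size is at most $C_Ls\log p$, and the summands are sub-Gaussian, so a union bound gives (7.2) on the net. The summands are $C(1+\|x\|_2^2)$-Lipschitz in $(\theta,u)$. By Markov's inequality, $\mathbb E_n\|x\|_2^2\le Cp^2$ with probability at least $1-1/p$. The discretization error is thus at most $C/p$.

We next use a standard bound for hard thresholding (Jain, Tewari and Kar 2014). For $b\in\mathbb R^p$, let $I$ be the union of the retained indices and the support of $\beta_k^*$. At most $s$ entries of $b_I$ are discarded. At least $L^2s$ retained entries lie outside the support of $\beta_k^*$, and each is at least as large as every discarded one. Therefore $\|\mathcal H(b)-b_I\|_2\le L^{-1}\|b_I-\beta_k^*\|_2$, and

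$$\|\mathcal H(b)-\beta_k^*\|_2\le(1+L^{-1})\|(b-\beta_k^*)_I\|_2. \tag{7.3}$$

Choose $\eta$ so that $\eta H_k\preceq I$ and $\eta h_k\le1$ for all candidates. Let $\Delta_t$ be the error after $t$ iterations. As long as the iterate is a candidate, Lemma 1, (7.2) and (7.3) give

$$\Delta_{t+1}\le(1+L^{-1})\big\{(1-c\eta)\Delta_t+C\Delta_t^2+C_L\sqrt{s\log p/n}\big\}.$$

Choose $r\le1/(8M)$ with $2Cr\le c\eta/2$, and $L$ with $(1+L^{-1})(1-c\eta/2)\le1-c\eta/4$. Lemma 2 and (7.3) give $\Delta_0\le2r$. When $n/(s\log p)$ is large enough, induction shows that $\Delta_t\le2r$ for all $t$, so every iterate is a candidate. It follows that

$$\Delta_{t+1}\le(1-c\eta/4)\Delta_t+C\sqrt{s\log p/n},$$

which proves (2.2). ∎

### 7.2 Proof of Theorem 2

Condition on a first part for which (2.2) holds. By Lemma 1, $C_0^{-1}I\preceq\tilde H_k\preceq CI$ if $C_0$ is large.

**Lemma 3.** *With probability at least $1-C/p$, for all $k$ and $j$,*

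$$c\le\|\hat m_{kj}\|_2\le C_0,\qquad\|\tilde H_k\hat m_{kj}-e_j\|_\infty\le C\sqrt{\log p/n}.$$

*Proof.* Fix $k,j$ and put $g_i=U_i-U_{i-1}$. Given the past, $g_i$ has mean $\bar g_i=\tilde H_km_i-e_j$, and its entries have sub-exponential norm at most $C$. The choice of $m_i$ gives

$$q_i^\top\bar g_i\ge\|q_i\|_2-q_{ij}\ge0 .$$

Let $\Phi_i=\sum_{l=1}^p\cosh(\tau U_{il})$. We use the inequality $\cosh(a+b)\le\cosh a+b\sinh a+b^2e^{|b|}\cosh a$. Since $\tau$ is small, it gives

$$\mathbb E[\Phi_i\mid\text{past}]\le\Phi_{i-1}-\tau q_i^\top\bar g_i+C\tau^2\Phi_{i-1}\le(1+C\tau^2)\Phi_{i-1}.$$

Hence $\mathbb E\Phi_N\le pe^{C\tau^2N}=p^{C+1}$. By Markov's inequality, $\|U_N\|_\infty\le C\sqrt{N\log p}$ with probability at least $1-p^{-2}$.

Successive conditioning also gives $\mathbb E\exp\{\pm\tau\sum_i(g_{il}-\bar g_{il})\}\le e^{C\tau^2N}$ for each $l$. So the same bound holds for $\|\sum_i(g_i-\bar g_i)\|_\infty$. Since $N^{-1}\sum_i\bar g_i=\tilde H_k\hat m_{kj}-e_j$, a union bound over $k,j$ proves the second claim.

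The upper bound on $\|\hat m_{kj}\|_2$ holds by construction. The lower bound follows from $(\tilde H_k\hat m_{kj})_j\ge1/2$. ∎

Put $\gamma_k=\beta_k^*-\hat\beta_k$. By (2.2), $\Delta^2\le Cs\log p/n$ and $\|\gamma_k\|_1\le Cs\sqrt{\log p/n}$. Lemma 1(b) gives

$$R_{kj}=\mathbb E\xi_{kj}-\gamma_{kj}=(\tilde H_k\hat m_{kj}-e_j)^\top\gamma_k+O(\Delta^2).$$

Lemma 3 now proves (3.1). The variance bound follows from Lemma 1(c) with $m_k=a_k\hat m_{kj}$. The sub-Gaussian bound follows from Lemma 1(a) and (A2).

Conditionally on the first two parts, the summands in (3.1) are i.i.d. The Berry–Esseen theorem and Chebyshev's inequality for the sample variance apply with uniform constants. Finally, $\sqrt NR_{kj}\to0$ when $s\log p=o(\sqrt n)$. ∎

### 7.3 Proof of Theorem 3

Condition on the first two parts, on the event in Theorem 2. Let $\sigma_{kj}^2=\operatorname{Var}\xi_{kj}$ and $Z_{kj}=\sqrt N(\mathbb E_N-\mathbb E)\xi_{kj}/\sigma_{kj}$. By the Bernstein and sub-Gaussian tail inequalities, there is an event $\mathcal E$ of probability at least $1-C/p$ on which

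$$\max_{k,j}|\hat\sigma_{e_k,j}/\sigma_{kj}-1|\le C\sqrt{\log p/n},\qquad\max_{k,j}|Z_{kj}|\le C\sqrt{\log p}.$$

Let $j$ be null and $t\le2\sqrt{\log p}$. On $\mathcal E$, the inequality $|T_{kj}|\ge t$ implies $|Z_{kj}|\ge t-o(1/\sqrt{\log p})$.

For standardized i.i.d. summands with uniformly bounded sub-Gaussian norm, Cramér's theorem gives $\mathbb P(|Z_{kj}|\ge t)=(1+o(1))G(t)$ uniformly for $t=o(N^{1/6})$ (Petrov 1975, Chapter VIII). Our assumptions give $\sqrt{\log p}=o(N^{1/6})$. A shift of $o(1/\sqrt{\log p})$ changes $G(t)$ by a factor $1+o(1)$ in this range. Thus

$$\mathbb P(P_j\le u_i,\ \mathcal E)\le(1+o(1))u_i\quad\text{uniformly over null }j\text{ and }i\in[p].$$

If $H_{0j}$ is rejected and $P_j\in(u_{i-1},u_i]$, there are at least $i$ rejections. Summation by parts bounds the contribution of $j$ to the FDR on $\mathcal E$ by

$$(1+o(1))\Big\{\sum_{i<p}\frac{u_i}{i(i+1)}+\frac{u_p}{p}\Big\}=(1+o(1))\frac\alpha p .$$

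Summing over $j$ proves the first claim.

On $\mathcal E$, a coefficient of size $C\sqrt{\log p/n}$ with $C$ large gives $|T_{kj}|\ge2\sqrt{\log p}$. Then $P_j\le Kp^{-2}\le u_1$ for large $p$, and $H_{0j}$ is rejected. ∎

### 7.4 Proof of Theorem 4

We analyze the run with the correct $K$. Unsubscripted constants do not depend on $\rho$.

**Lemma 4.** *There are $\lambda,\Lambda$, depending only on $(M,\rho)$, such that the following hold for all $b\in\mathcal B^K$.*

*(a) If every $\beta_k^*$ is at distance at least $\rho$ from $\operatorname{span}(b_1,\dots,b_K)$, then $(\beta_k^*-b_k)^\top\Sigma_b(\beta_k^*-b_k)\ge20M^4$ for some $k$.*

*(b) $\Sigma_b\preceq M^2I+\Gamma$ for some $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le\Lambda$.*

*Proof.* (a) Let $u_k$ be the part of $\beta_k^*$ orthogonal to the span. With positive probability, a standard Gaussian vector $g'$ in $\operatorname{span}(u_1,\dots,u_K)$ satisfies $\|g'\|_2\le2\sqrt K$ and $|u_k^\top g'|\ge\rho/(2K)$ for all $k$. Set $R_1=R_0+\sqrt{40M^5}$. Rescaling $g'$ gives a vector $u$ with

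$$u^\top b_k=0,\qquad|u^\top\beta_k^*|\ge2R_1+R_0\quad\text{for all }k,\qquad\|u\|_2\le C/\rho .$$

Let $E$ be the set of $x$ for which all $|x^\top b_k|$ and $|x^\top\beta_k^*|$ are at most $R_0$. Shift the Gaussian part of $x$ and apply Cauchy–Schwarz to the likelihood ratio. This gives

$$\tfrac12\le\mathbb P(x+u\in E+u)\le\mathbb P(x\in E+u)^{1/2}e^{M^2\|u\|_2^2/2}.$$

So $\mathbb P(x\in E+u)\ge c_\rho$. On $E+u$, the indicator in $W$ equals one and $|\mu^*|\ge2R_1$, whichever class the gate selects.

Because the variance is common,

$$\mathbb E[W\mid x,z]=e^{\lambda^2v^*/2}\cosh(\lambda\mu^*)\,1\{\max_k|x^\top b_k|\le R_0\}.$$

Choose $\lambda$ with $\cosh(\lambda R_1)\le c_\rho\cosh(2\lambda R_1)/2$. Then at least half of $\mathbb EW$ comes from $\{|\mu^*|>R_1\}$. On that event, $W>0$ implies $|x^\top(\beta_z^*-b_z)|\ge R_1-R_0$. The $K\le M$ quadratic forms in (a) therefore sum to at least $20M^5$.

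(b) Condition (A2) implies $\mathbb Ee^{u^\top x}\le2e^{M^2\|u\|_2^2/4}$ for all $u$. Let $\Pi$ be an orthogonal projection of rank $m$. Substitute $u=\Pi g'/M$ and average over an independent standard Gaussian $g'\in\mathbb R^p$. This gives

$$\mathbb E\exp\{\|\Pi x\|_2^2/(2M^2)\}\le2\cdot2^{m/2}\le2e^{m/2}.$$

Hence $(\|\Pi x\|_2^2-M^2m)_+$ has $L^2$ norm at most $C$, whatever the rank. Since $\mathbb EW\ge1/2$,

$$\operatorname{tr}\{\Pi(\Sigma_b-M^2I)\}\le C\|W\|_{L^2}\le\Lambda$$

for a constant $\Lambda$. Take $\Pi$ to project onto the eigenvectors of $\Sigma_b$ with eigenvalue above $M^2$, and take $\Gamma$ to be the positive part of $\Sigma_b-M^2I$. ∎

For a homogeneous polynomial $Q(x)=\langle T,x^{\otimes m}\rangle$ with $T$ symmetric, write $\|Q\|_F=\|T\|_F$. The next lemma uses three facts.

- **(F1)** If $Q\ne0$ has degree at most $K$ and $g$ is standard Gaussian, then $\mathbb P\{|Q(g)|\le t\|Q(g)\|_{L^2}\}\le CKt^{1/K}$ (Carbery and Wright 2001).
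- **(F2)** If $Q,Q'$ are homogeneous of degrees $m,m'$, then (Beauzamy, Bombieri, Enflo and Montgomery 1990)
$$\tbinom{m+m'}{m}^{-1/2}\|Q\|_F\|Q'\|_F\le\|QQ'\|_F\le\|Q\|_F\|Q'\|_F .$$
- **(F3)** Let $X$ have at most $p^C$ entries, each a product of at most $C$ variables of sub-Gaussian norm at most $C$. Let $\phi:\mathbb R^2\to[-L',L']$ be $L'$-Lipschitz, and allow it to depend on the observation. If $R\ge1$ and $n\ge\log^{C'}p$ for a large $C'$, then with probability at least $1-1/p$,
$$\sup_{\|a\|_1,\|a'\|_1\le R}|(\mathbb E_n-\mathbb E)\phi(a^\top X,a'^\top X)|\le CL'R\sqrt{\log p/n}.$$

To verify (F3), apply symmetrization and the vector contraction inequality of Maurer (2016) to $\pm\phi$. They bound the mean of each one-sided supremum by $CL'R\,\mathbb E\|n^{-1}\sum_i\varepsilon_iX_i\|_\infty$, where the $\varepsilon_i$ are independent signs. Rosenthal's inequality at order $\log p$ bounds this expectation by $C\sqrt{\log p/n}+C\log^Cp/n$. The bounded differences inequality completes the argument.

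**Lemma 5.** *Let $\rho\le c$, $\|b_0-\beta_K^*\|_2\le2\rho$ and $0\le v^*-v\le\rho^2$. Define $A^*$ by $q_{A^*}(x,\mu)=\prod_{k\le d}(\mu-x^\top\beta_k^*)$. Suppose $n\ge C_\rho(s^d\log p+\log^Cp)$. With probability at least $1-C/n$, a solution of (5.2) is found by solving at most $C_\rho$ convex programs, and every solution satisfies $\max_r\|\hat A_r-A_r^*\|_F\le C\rho$.*

*Proof.* **Computation.** By Chebyshev's inequality, $A^*\in\mathcal C$ with probability at least $1-C/n$. With the same probability, Hölder's inequality gives $|\hat B|\le C$ on $\mathcal C\times\mathcal C$.

Start from $A_1=\dots=A_d=0$. At the current point $\hat A$, minimize the affine function $\hat B(\hat A,\cdot)$ over $\mathcal C$. If the minimizer $A$ violates (5.2), move to $(1-t)\hat A+tA$. Since $\hat B$ is symmetric and affine in each argument, this changes $\hat B(\hat A,\hat A)$ by at most $-2t\rho^2+Ct^2$. With $t=c\rho^2$, the process stops after at most $C\rho^{-4}$ steps.

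**Removing the noise.** Write $y=\tilde\mu+\sqrt v\,\epsilon''$ and $\tilde\mu=\mu^*+\sqrt{v^*-v}\,\epsilon'$, where $\epsilon',\epsilon''$ are independent standard normals, independent of $(x,z)$. Put $F_A=(\tilde\mu-x^\top b_0)\,q_A(x,\tilde\mu)$. Then

$$\hat B(A,A')-\mathbb E_n[F_AF_{A'}]=\sum_{r,r'=0}^d\mathbb E_n[A_r(x)A'_{r'}(x)\zeta_{r+r'}],$$

where

$$\zeta_l=D_v[(\mu-x^\top b_0)^2\mu^{2d-l}](y)-(\tilde\mu-x^\top b_0)^2\tilde\mu^{2d-l}.$$

These variables satisfy $\mathbb E[\zeta_l\mid x]=0$ and $\mathbb E\zeta_l^8\le C$. So $\mathbb E_n\zeta_l^4\le C$ with probability at least $1-C/n$.

Let $[\,\cdot\,]$ denote clipping to $[-\rho^{-2},\rho^{-2}]$. For all real numbers,

$$\big|aa'\zeta-[a][a'][\zeta]\big|\le\rho^2(a^4+a'^4+\zeta^4).$$

By the fourth-moment constraint in $\mathcal C$, clipping changes each empirical term by at most $C\rho^2$. Because $\mathbb E[\zeta_l\mid x]=0$, the mean of a clipped term is at most $\rho^{-4}\,\mathbb E|\zeta_l-[\zeta_l]|\le C\rho^2$ in absolute value. Apply (F3) to the clipped terms with $R=Cs^{d/2}$. Under the assumed sample size, we obtain

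$$\sup_{A,A'\in\mathcal C}\big|\hat B(A,A')-\mathbb E_n[F_AF_{A'}]\big|\le C\rho^2. \tag{7.4}$$

On each event $\{z=k\}$, one factor of $F_{A^*}$ equals a variable of sub-Gaussian norm at most $C\rho$. Hence $\mathbb EF_{A^*}^4\le C\rho^4$, and $\mathbb E_nF_{A^*}^2\le C\rho^2$ with probability at least $1-C/n$. By (5.2) and (7.4),

$$\mathbb E_nF_{\hat A}^2\le\mathbb E_n[F_{\hat A}F_{A^*}]+C\rho^2 .$$

It follows that $\mathbb E_nF_{\hat A}^2\le C\rho^2$. Another application of (F3), to $\min\{|F_A|,1\}$, gives

$$\mathbb E\min\{|F_{\hat A}|,1\}\le C\rho. \tag{7.5}$$

**Removing the gate.** Fix $k\le d$, and put $Q_k(x)=q_{\hat A}(x,x^\top\beta_k^*)$. On $\{z=k\}$, the variable $F_{\hat A}$ equals a homogeneous polynomial $J_k(x,\epsilon')$ of degree $K$, with

$$J_k(x,0)=x^\top(\beta_k^*-b_0)\,Q_k(x).$$

By (7.5) and Markov's inequality, $|F_{\hat A}|\le C\rho$ with probability at least $1-1/(2M)$. Intersecting with $\{z=k\}$ gives

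$$\mathbb P\{|J_k(x,\epsilon')|\le C\rho\}\ge1/(2M).$$

This inequality no longer involves the gate.

Write $x=x_0+g/M$ and condition on $(x_0,\epsilon')$. As a polynomial in $g$, $J_k$ has degree-$K$ part $M^{-K}J_k(g,0)$. Projecting onto the Hermite polynomials of degree $K$ shows that its $L^2$ norm is at least $M^{-K}\|J_k(\cdot,0)\|_F$. So (F1) gives $\|J_k(\cdot,0)\|_F\le C\rho$. Since $\|\beta_k^*-b_0\|_2\ge1/(2M)$, (F2) gives $\|Q_k\|_F\le C\rho$.

**Interpolation.** Put $E_r=\hat A_r-A_r^*$. Since $q_{A^*}(x,x^\top\beta_k^*)=0$,

$$Q_k(x)=\sum_{r=1}^dE_r(x)(x^\top\beta_k^*)^{d-r},\qquad k\in[d].$$

This is a Vandermonde system. By Cramer's rule, $E_r(x)\prod_{k<\ell\le d}x^\top(\beta_k^*-\beta_\ell^*)$ is a signed sum of boundedly many terms. Each term is some $Q_k$ times a product of forms $x^\top\beta_\ell^*$. The two inequalities in (F2) and the separation in (A1) give $\|E_r\|_F\le C\rho$. ∎

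**Proof of Theorem 4.** The variables $W$ and $Wx_jx_l$ have variance at most $C_\rho$. Median-of-means estimation therefore gives $\|\hat\Sigma_b-\Sigma_b\|_\infty\le1/s$ at any given node, with probability at least $1-1/p$, from $C_\rho s^2\log p$ observations. Then (5.1) is feasible by Lemma 4(b).

Suppose every $\beta_k^*$ is at distance at least $\rho$ from the span at this node. Take $k$ from Lemma 4(a) and put $\gamma=\beta_k^*-b_k$. Then $\|\gamma\|_2^2\le4M^2$ and $\|\gamma\|_1^2\le4M^2s$. Every solution of (5.1) satisfies

$$\gamma^\top\Gamma\gamma\ge20M^4-8M^2-4M^4\ge4M^2+2 .$$

On the other hand, $\gamma^\top\Gamma\gamma\le4M^2+\Lambda\|\Pi_V\gamma\|_2^2$, where $\Pi_V$ projects onto $V$. So $\|\Pi_V\gamma\|_2^2\ge2/\Lambda$. The net point $u$ nearest to $\Pi_V\gamma$ then satisfies

$$\|\gamma-u\|_2^2\le\|\gamma\|_2^2-1/\Lambda .$$

Projection onto $\mathcal B$ does not increase the distance to $\beta_k^*\in\mathcal B$. Thus some child lowers $\sum_k\|\beta_k^*-b_k\|_2^2$ by at least $1/\Lambda$. This sum is at most $M^3$ at the root. Following such children, we reach a node whose span is within $\rho$ of some regression vector. Each node on this path depends only on earlier batches, so the failure probability is at most $C_\rho/p$.

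After relabelling, some pivot $b_0$ is within $2\rho$ of $\beta_K^*$. Some grid value satisfies $0\le v^*-v\le\rho^2$. Apply Lemma 5 to this pair. By Newton's identity,

$$A_1^*(x)^2-2A_2^*(x)=\sum_{k\le d}(x^\top\beta_k^*)^2 .$$

The matrix in Step 4 is therefore within $C\rho$ of $\sum_{k\le d}\beta_k^*\beta_k^{*\top}$ in operator norm. By Weyl's inequality, its $(d+1)$-th eigenvalue is at most $C\rho$. Hence $(u^\top\beta_k^*)^2\le C\rho$ for every unit $u\perp V'$ and every $k\le d$. So one of the tuples in Step 4 is within $C\sqrt\rho$ of $\theta^*$. Choose $\rho=\rho(M)$ with $C\sqrt\rho\le\delta$. This tuple is then a candidate.

Since $\dim V\le\Lambda$, the tree and all nets have size bounded in terms of $M$. Each convex program has at most $p^C$ variables. This gives the stated list size and running time. ∎

### 7.5 Proof of Theorem 5

**Construction.** Let $u=s^{-1/2}1_S$ and $t=u^\top x$. Let $\mathsf h_r$ be the orthonormal Hermite polynomials, and let $f_0$ be the standard normal density. We construct a gate for which

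$$\mathbb E[\mathsf h_r(t)\mid y]=0,\qquad1\le r<\kappa. \tag{7.6}$$

For $K=2$, take $\beta_1^*=u$, $\beta_2^*=-u$ and the constant gate $1/2$. Then (7.6) holds by symmetry.

For $K\ge3$, put $d=K-1=\kappa$. The Gauss–Hermite rule with $d$ nodes has positive weights. Perturb its nodes slightly to distinct nonzero numbers $t_1,\dots,t_d$. By continuity of the solution of a Vandermonde system, there is $a_0\in(1,2]$ such that the equations

$$\sum_{k=1}^d\omega_k(a)\,\mathsf h_r(at_k)=1\{r=0\},\qquad0\le r<d, \tag{7.7}$$

have a continuous positive solution for all $a\in[1,a_0]$.

Draw $a$ uniformly from $[1,a_0]$, and then draw $k$ with probability $\omega_k(a)$. Let $g_k$ be the sub-probability density of $at_k$ on the event that $k$ is drawn. Each $g_k$ is bounded and compactly supported. We can therefore choose $c_0>0$ with $c_0\sum_kg_k\le f_0/2$. Define

$$\beta_k^*=u/t_k,\quad\pi_k(x)=c_0\,g_k(t)/f_0(t)\quad(k\le d),\qquad\beta_K^*=0,\quad\pi_K=1-\sum_{k\le d}\pi_k .$$

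Conditions (A1)–(A3) hold with $M$ depending only on $K$.

On $\{z\le d\}$, the noise-free response is $\mu^*=a$. For $1\le r<d$, (7.7) shows that $\mathbb E[\mathsf h_r(t)\mid\mu^*]=0$ whenever $\mu^*\ne0$. Since $\mathbb E\mathsf h_r(t)=0$, the same holds at $\mu^*=0$. Adding independent noise gives (7.6).

**Correlations.** Put $\ell_r(y)=\mathbb E[\mathsf h_r(t)\mid y]$. The likelihood ratio has the expansion

$$L_S=d\mathbb P_S/d\mathbb P_0=1+\sum_{r\ge\kappa}\ell_r(y)\,\mathsf h_r(t).$$

The constant $C_2=\sum_{r\ge\kappa}\mathbb E\ell_r^2$ is finite. For $K=2$, this follows from $\mathbb E\ell_r^2\le2^{-r}$. For $K\ge3$, we have $|\mu^*|\le2$ and $\mathbb P(\mu^*=0)\ge1/2$, so $L_S\le2e^{2|y|}$, which is square integrable. By Hermite orthogonality,

$$\mathbb E_0[(L_S-1)(L_{S'}-1)]=\sum_{r\ge\kappa}\mathbb E\ell_r^2\,\Big(\frac{|S\cap S'|}{s}\Big)^r\le C_2\Big(\frac{|S\cap S'|}{s}\Big)^\kappa. \tag{7.8}$$

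**Proof of (a).** Let the oracle answer $q_0=\mathbb E_0f$ whenever this is permitted, and answer truthfully otherwise. Fix a query $f$, and let $q_S$ be its mean under $\mathbb P_S$. If $q_0$ is not permitted, then

$$\operatorname{Var}_0f\le q_0(1-q_0)\le q_S(1-q_S)+|q_S-q_0|\le2n(q_S-q_0)^2 .$$

Let $\mathcal U$ be the set of such $S$ with $q_S>q_0$, and let $\varrho$ be its probability. Suppose $\varrho>0$, which forces $\operatorname{Var}_0f>0$. Average the identity $q_S-q_0=\mathbb E_0[(f-q_0)(L_S-1)]$ over $\mathcal U$, and apply Cauchy–Schwarz. For fixed $S$ and uniform $S'$, we have $\mathbb P(|S\cap S'|\ge J)\le(s^2/p)^J$. By (7.8), for every integer $J\ge1$,

$$\frac1{2n}\le C_2(J/s)^\kappa+\frac{C_2(s^2/p)^J}{\varrho}.$$

Take $J=\lfloor s(4C_2n)^{-1/\kappa}\rfloor$, which tends to infinity. Then $\varrho\le4C_2n\,p^{-(1-2\nu)J}$, which is smaller than every fixed negative power of $p$. The same argument applies when $q_S<q_0$.

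Condition on the internal randomness of the algorithm, and consider the queries it makes when all answers are computed under $\mathbb P_0$. These queries do not depend on $S$. By a union bound, all these answers are permitted with probability $1-o(1)$. This proves (a).

**Proof of (b).** Expand the $n$-sample likelihood ratio, averaged over $S$, in Hermite polynomials of the covariates. By (7.6), a term of degree at most $D$ involves at most $D/\kappa$ observations. By (7.8), the squared norm of the part with degrees $1,\dots,D$ is at most

$$\sum_{1\le m\le D/\kappa}\binom nm C_2^m\,\mathbb E\Big(\frac{|S\cap S'|}{s}\Big)^{\kappa m}.$$

Since $s^2\le p$, all factorial moments of $|S\cap S'|$ are at most one. Its $l$-th moment is thus at most the $l$-th Bell number, which is at most $l^l$. The sum is therefore at most $\exp\{C_2n(D/s)^\kappa\}-1$. Cauchy–Schwarz gives (b). ∎
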